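# Semi-equilibrium models of random programs: bounded gaps, a phase transition and the ultimate operator

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-equilibrium semantics gives a meaning to logic programs without answer sets by leaving some atoms, the *gap*, undecided. Heyninck and Bogaerts extended it to non-deterministic approximation operators. We study the smallest gap in sparse random programs on $n$ atoms and obtain three results.

(1) Let the atoms receive independent, identically distributed non-disjunctive definitions, possibly with recursive aggregates, with uniformly random arguments and with sizes whose moments are finite. Outside explicit degenerate cases, an approximation operator on $[0,1]$ decides whether the smallest gap is bounded in probability or linear in $n$.

(2) The Poisson version of Zhao and Lin's random normal programs, with bodies of length at least two, has a single threshold density. Below it, with at most two exceptions, the smallest gap is bounded in probability and answer sets exist with probability bounded away from zero. Above it, the smallest gap is linear for every deterministic approximation operator. For the non-deterministic ultimate operator it is bounded in probability at all but at most four densities.

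(3) For Poisson random disjunctive programs with at most one positive body atom per rule, the smallest gap is bounded in probability at all but finitely many densities.

## 1 Introduction

A non-monotonic formalism can fail to give any meaning to a theory. In logic programming, one rule $a\leftarrow\neg a$ can remove all answer sets of a large program. The *semi-equilibrium semantics* (Amendola et al. 2016) responds by selecting models that leave a minimal set of atoms undecided. *Approximation fixpoint theory* (AFT; Denecker et al. 2000) makes it possible to study such constructions independently of syntax, and its non-deterministic version (Heyninck et al. 2022) also covers disjunction.

Recently, Heyninck and Bogaerts (2023) formulated the semi-equilibrium semantics in non-deterministic AFT, which makes it available for programs with aggregates. They presented it as an alternative to the well-founded semantics for approximating total stable fixpoints, and left open which of the two is more suitable. They also introduced an *ultimate* operator, which can be more precise than every deterministic operator even on normal programs. These results are qualitative. They do not say how close a semi-equilibrium model comes to being total, or how much the extra precision achieves.

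In this paper, we answer both questions for sparse random programs. In Section 3, we associate an approximation operator on $[0,1]$ with a distribution of definitions. Outside degenerate cases, the following dichotomy holds. If this operator has a total stable fixpoint, then some semi-equilibrium model decides all but a number of atoms that is bounded in probability. Otherwise, with overwhelming probability, every semi-equilibrium model leaves a constant fraction undecided. The first case includes programs whose well-founded model decides nothing.

In Section 4, we apply this result to a Poisson version of the programs that Zhao and Lin (2003) studied experimentally. We locate their phase transition, and show that the non-deterministic ultimate operator has no phase with a linear gap. In Section 5, we treat a class of disjunctive programs. All proofs are in the appendix.

## 2 Background and Preliminaries

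We recall programs and their operators (Section 2.1) and the semi-equilibrium semantics (Section 2.2), following Heyninck and Bogaerts (2023).

### 2.1 Logic Programs and Approximation Operators

Let $A$ be a finite set of atoms. A *disjunctively normal program* $\mathcal P$ is a finite set of rules $\bigvee\Delta\leftarrow\phi$, where $\emptyset\ne\Delta\subseteq A$ and $\phi$ is a conjunction of literals. It is *normal* if all heads are singletons.

A *pair* $(x,y)$, with $x\subseteq y\subseteq A$, assigns $\mathsf T$ to the atoms in $x$, $\mathsf U$ to those in $y\setminus x$, and $\mathsf F$ to the rest. We write $(x,y)\le_i(x',y')$ if $x\subseteq x'$ and $y'\subseteq y$, and $(x,y)\le_t(x',y')$ if $x\subseteq x'$ and $y\subseteq y'$.

A *non-deterministic operator* $O$ maps each subset of $A$ to a non-empty family of subsets. A *non-deterministic approximation operator* (ndao) $\mathcal O$ for $O$ maps each pair to two non-empty families $\mathcal O_l(x,y)$ and $\mathcal O_u(x,y)$, subject to two conditions:

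- Both families equal $O(x)$ when $x=y$.
- If $(x,y)\le_i(x',y')$, then every member of $\mathcal O_l(x',y')$ includes a member of $\mathcal O_l(x,y)$, and every member of $\mathcal O_u(x',y')$ is included in a member of $\mathcal O_u(x,y)$.

An ndao is *deterministic* if all these families are singletons, which we identify with their elements.

For a family $\mathcal H$ of heads, let $\mathrm{hit}(\mathcal H)$ consist of the subsets of $\bigcup\mathcal H$ that meet every head in $\mathcal H$. Let $HD_{\mathcal P}(z)$ be the family of heads of rules whose body is true in $z$, and put $IC_{\mathcal P}(z)=\mathrm{hit}(HD_{\mathcal P}(z))$. We use three ndaos for $IC_{\mathcal P}$, of which we need only the lower bounds.

| Operator | Lower bound at $(x,y)$ |
|---|---|
| Standard, $\mathcal{IC}_{\mathcal P}$ | $\mathrm{hit}$ of the heads of rules whose body literals are all $\mathsf T$ in $(x,y)$ |
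| $\mathcal{IC}^{\sf DMT}_{\mathcal P}$ | $\mathrm{hit}\big(\bigcap_{x\subseteq z\subseteq y}HD_{\mathcal P}(z)\big)$ |
| Ultimate, $\mathcal{IC}^{\mathcal U}_{\mathcal P}$ | $\bigcup_{x\subseteq z\subseteq y}IC_{\mathcal P}(z)$ |

For normal programs the first two are deterministic. The second is then the most precise deterministic ndao (Denecker et al. 2004): its lower bound includes that of every other one.

### 2.2 Semi-Equilibrium Semantics

A set $y$ is a *model* if it includes a member of $O(y)$. A pair $(x,y)$ is an *HT-pair* of $\mathcal O$ if $y$ is a model and $x$ includes a member of $\mathcal O_l(x,y)$. Its *gap* is $y\setminus x$. Among the $\le_t$-minimal HT-pairs, those with a $\subseteq$-minimal gap are the *semi-equilibrium models*. We study

$$\mathrm{gap}(\mathcal O)=\min\{|y\setminus x| : (x,y)\text{ is a semi-equilibrium model of }\mathcal O\}.$$

If $\mathcal O$ is deterministic and $y$ is a model, then $\mathcal O_l(\cdot,y)$ is a monotone operator on the subsets of $y$. We denote its least fixpoint by $\Gamma(y)$. The models with $\Gamma(y)=y$ are the *total stable fixpoints*. For the standard operator of a normal program, these are the answer sets.

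**Lemma 1.**

1. If $y$ is a model and every HT-pair $(x,y)$ of $\mathcal O$ has $|y\setminus x|\le m$, then $\mathrm{gap}(\mathcal O)\le m$.
2. If $\mathcal O$ is deterministic, then $\mathrm{gap}(\mathcal O)$ is the minimum of $|y\setminus\Gamma(y)|$ over all models $y$.
3. If $\mathcal O$ is deterministic, $\mathcal O'$ is an ndao with the same models, and every HT-pair of $\mathcal O'$ is an HT-pair of $\mathcal O$, then $\mathrm{gap}(\mathcal O')\le\mathrm{gap}(\mathcal O)$.

Random variables $X_n\geq 0$ are *bounded in probability* if $\lim_{m\to\infty}\limsup_n\Pr(X_n>m)=0$. We call them *linear* if there is an $\eta>0$ with $\Pr(X_n\le\eta n)\le e^{-\eta n}$ for all large $n$.

## 3 Random Approximation Operators

In a non-disjunctive program, the rules with head $a$ together form a definition of $a$. For AFT, only the three-valued truth function of this definition matters.

**Definition 1.** A *schema* of arity $d\ge0$ is a function $g:\{\mathsf F,\mathsf U,\mathsf T\}^d\to\{\mathsf F,\mathsf U,\mathsf T\}$ that is $\le_i$-monotone and is two-valued on two-valued inputs. An *ensemble* is a probability distribution on schemata under which all moments of $d$ are finite.

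Given an ensemble and $n$ atoms, each atom $a$ independently draws a *definition*: a schema $g_a$, and for each of its argument positions an independent, uniformly random atom. The deterministic ndao $\mathcal O^{(n)}$ puts $a$ in its lower bound at $(x,y)$ if this definition has value $\mathsf T$, and in its upper bound if the value is not $\mathsf F$.

This covers positive recursion, negation, and aggregates under any $\le_i$-monotone three-valued evaluation.

**Definition 2.** For $0\le u\le v\le1$, give a random schema independent inputs that are $\mathsf T,\mathsf U,\mathsf F$ with probabilities $u,\ v-u,\ 1-v$. Let $f(u,v)$ be the probability of the value $\mathsf T$, and put $h(v)=f(v,v)$.

Thus $f$ is the lower bound of an approximation operator for $h$ on the lattice $[0,1]$. It is smooth, since a schema of arity $d$ contributes a polynomial whose derivatives of order $j$ are at most $(2d)^j$ in absolute value.

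**Definition 3.** Let $h(p)=p$ and put $\sigma=h'(p)$. Give a random schema independent two-valued inputs, each true with probability $p$. Let $\lambda$ be the expected number of *pivotal* positions, that is, positions at which a flip changes the value. The fixpoint $p$ is

- *strictly stable* if $f(u,p)>u$ for all $0\le u<p$, and $\partial_uf(p,p)<1$;
- *strictly unfounded* if $f(u,p)<u$ for some $0\le u<p$;
- *regular* if $0<p<1$, $\sigma\ne1$, $\lambda\ne1$ and, in case $p=1/2$, some schema of positive probability has the same value on two complementary two-valued inputs.

A strictly stable $p$ is the least fixpoint of $f(\cdot,p)$, so it is a total stable fixpoint on $[0,1]$. A strictly unfounded $p$ is not. Our main result transfers this distinction to the random operator.

**Theorem 1.** *Let an ensemble be given.*

1. *If some fixpoint of $h$ is regular and strictly stable, then $\mathrm{gap}(\mathcal O^{(n)})$ is bounded in probability, and $\liminf_n\Pr(\mathrm{gap}(\mathcal O^{(n)})=0)>0$.*
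2. *If every fixpoint of $h$ is strictly unfounded, then $\mathrm{gap}(\mathcal O^{(n)})$ is linear.*

The first example shows how far the semi-equilibrium and well-founded semantics can diverge.

**Example 1.** Give each atom the single rule
$$a\leftarrow\#\mathtt{Sum}[1:b_1;\,1:b_2;\,1:b_3;\,1:b_4]\le1 .$$
The schema has value $\mathsf T$ if at most one input differs from $\mathsf F$, value $\mathsf F$ if at least two inputs are $\mathsf T$, and value $\mathsf U$ otherwise. Then $f(u,v)=h(v)=(1-v)^3(1+3v)$. The fixpoint lies in $(0.4,0.5)$, is strictly stable, and has $\lambda=-\sigma=12p(1-p)^2>1$. Hence the smallest gap is bounded in probability.

On the other hand, $\mathcal O^{(n)}_l(\emptyset,A)=\emptyset$, and $\mathcal O^{(n)}_u(\emptyset,y)=A$ for every $y$. The well-founded fixpoint therefore leaves all $n$ atoms undecided.

**Example 2.** Regularity cannot simply be omitted. Give each atom one rule $a\leftarrow\neg b$. Then $p=1/2$ is strictly stable but not regular. The dependency graph is a random mapping, and each of its odd cycles meets every gap. The numbers of cycles of lengths $j=1,2,\dots$ are asymptotically independent Poisson variables with means $1/j$. So the smallest gap tends to infinity in probability.

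## 4 A Phase Transition and the Ultimate Operator

Let $\mathcal P(n,r,\alpha)$ be the following normal program on $n$ atoms. Each atom independently heads a Poisson number of rules, with mean $\alpha$. Each body has $r$ literals, whose atoms are independent and uniform and whose signs are independent fair coins. This is a Poisson version of the fixed-body-length model of Zhao and Lin (2003), who prescribe the total number of rules and avoid repetitions.

Put $\beta=\alpha/2^r$ and
$$\Theta(\beta)=\sup_{0\le t<1}\frac{e^{-\beta t^r}-e^{-\beta}}{1-t}.$$

**Theorem 2.** *Let $r\ge2$. The equation $\Theta(\beta)=1$ has a unique positive solution $\beta_r$. Put $\alpha_r=2^r\beta_r$ and $\mathcal P=\mathcal P(n,r,\alpha)$.*

1. *If $0<\alpha<\alpha_r$ and $r\beta e^{-\beta}\ne1/2$, then $\mathrm{gap}(\mathcal{IC}_{\mathcal P})$ is bounded in probability, and the probability that $\mathcal P$ has an answer set is bounded away from zero.*
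2. *If $\alpha>\alpha_r$, then the minimum of $\mathrm{gap}(\mathcal O)$ over all deterministic ndaos $\mathcal O$ for $IC_{\mathcal P}$ is linear. In particular, the probability of an answer set is exponentially small.*

*For $r\ge3$, $\beta_r$ is the smaller root of $r\beta e^{-\beta}=1$.*

Numerically, $\alpha_2\approx8.00$ and $\alpha_3\approx4.95$. The transition is caused by positive recursion: above it, a linear number of the atoms of any model cannot be derived from the reduct. No deterministic ndao avoids this, even one chosen after seeing the program. The ultimate ndao does.

**Theorem 3.** *Let $r\ge2$, $\alpha>0$ and $r\beta e^{-\beta}\notin\{1/2,1\}$. For $\mathcal P=\mathcal P(n,r,\alpha)$, $\mathrm{gap}(\mathcal{IC}^{\mathcal U}_{\mathcal P})$ is bounded in probability.*

At most four densities are excluded. At every other density above $\alpha_r$, passing from the deterministic to the non-deterministic ultimate operator reduces the smallest gap from linear to bounded.

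The two theorems also show what this gain costs. Above $\alpha_r$, the upper component of a nearly total semi-equilibrium model of $\mathcal{IC}^{\mathcal U}_{\mathcal P}$ still contains linearly many underivable atoms. The ultimate operator accepts circular support for almost all of them.

## 5 Application to Disjunctive Programs

Disjunctive rules do not form separate definitions of atoms. Lemma 1 nevertheless lets us bound their gap by that of a normal program.

A *shape* specifies the numbers of head atoms (at least one), positive body atoms and negated body atoms of a rule. Fix finitely many shapes, each with a weight $c>0$. The random program of *density* $\alpha>0$ has, independently for each shape, a Poisson number of rules with mean $\alpha cn$. All their atoms are chosen independently and uniformly.

**Theorem 4.** *Suppose that every shape has at most one positive body atom. For all but finitely many densities, and for each $\mathcal O\in\{\mathcal{IC}_{\mathcal P},\mathcal{IC}^{\sf DMT}_{\mathcal P},\mathcal{IC}^{\mathcal U}_{\mathcal P}\}$, $\mathrm{gap}(\mathcal O)$ is bounded in probability and is zero with probability bounded away from zero.*

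Heads and negative bodies may have any fixed length. By Theorem 2, the statement fails for the first two operators if two positive body atoms are allowed.

## 6 Conclusion, in view of related work

Outside degenerate cases, the smallest semi-equilibrium gap of a sparse random operator is bounded or linear, according to the stable semantics of an operator on $[0,1]$. This gives a threshold for fixed-body-length programs, a separation of the two ultimate operators, and bounded gaps for a class of disjunctive programs.

Mathematical work on random normal programs has concentrated on two-literal rules. Namasivayam and Truszczyński (2009) study sparse and dense programs of this kind. Wang et al. (2015) compute the limiting expected number of answer sets of negative two-literal programs with linearly many rules, and Wen et al. (2016) prove a transition in a quadratic model. We know of no earlier analysis of semi-equilibrium gaps in random programs, and of no earlier proof of a threshold for the programs of Section 4.

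Closest in technique is the work of Marcus et al. (2026), who calculate moments of the number of fixed points of sparse Boolean networks. Those fixed points correspond to supported models, and the noiseless moments in Appendix A.3 are of this kind. The map on pairs of configurations goes back to Derrida and Pomeau (1986). We also use planting (Achlioptas and Coja-Oghlan 2008), conditioning on short cycles (Robinson and Wormald 1994), activation times (Scalia-Tomba 1985; Janson et al. 2012) and shifting (see Dix et al. 1996).

Our bounded-gap results concern the smallest gap, so other semi-equilibrium models may have larger ones. We also leave open the degenerate cases, the model with a prescribed number of rules, and the problem of finding a model with a small gap efficiently.

## Appendix A. Proofs of Results in the Paper

Below, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Estimates are asserted for large $n$.

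### A.1 Proof of Lemma 1

(1) The pair $(y,y)$ is an HT-pair. Choose a $\le_t$-minimal HT-pair $(x',y')\le_t(y,y)$. Since $(x',y)\le_i(x',y')$, also $(x',y)$ is an HT-pair. Hence $|y'\setminus x'|\le|y\setminus x'|\le m$. Some semi-equilibrium model has its gap inside $y'\setminus x'$.

(2) For a model $y$, the least $x$ such that $(x,y)$ is an HT-pair is $\Gamma(y)$. So every $\le_t$-minimal HT-pair has the form $(\Gamma(y),y)$, which gives one inequality. Item (1) gives the other.

(3) Apply (1) to $\mathcal O'$ and a model attaining the minimum in (2). ∎

### A.2 Activation Times and Linear Gaps

**Lemma 2.** *Let $|y|=k$. Let $D_a$, for $a\in y$, be independent, identically distributed monotone predicates on the subsets of $y$, whose law is invariant under permutations of $y$. Let $\phi_t$ be the probability that $D_a$ holds of a given set of size $t$.*

*There are independent $\tau_a\in\{0,\dots,k,\infty\}$ with $\Pr(\tau_a\le t)=\phi_t$ and the following property. With $N_t=|\{a:\tau_a\le t\}|$, the size of the least fixpoint of $x\mapsto\{a\in y:D_a(x)\}$ is the first $t$ with $N_t\le t$. At this time $N_t=t$.*

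*Proof.* Build a chain $\emptyset=x_0\subset\dots\subset x_k=y$. Add to $x_t$ the least $a\notin x_t$ satisfying $D_a(x_t)$ or, if there is none, the least $a\notin x_t$. Let $\tau_a$ be the first $t$ with $D_a(x_t)$.

A proposed vector $(t_a)$ of times determines a chain, by reading "$t_a\le t$" for "$D_a(x_t)$". By induction on $t$, we have $(\tau_a)=(t_a)$ exactly when each $D_a$ first holds at time $t_a$ along this fixed chain. Independence and permutation invariance give the stated product law.

As long as $N_t>t$, the atom added is derived from $x_t$ and belongs to the least fixpoint. At the first $t$ with $N_t\le t$, the atoms satisfying $D_a(x_t)$ are exactly those of $x_t$. ∎

*Proof of Theorem 1(2).* The function
$$v\mapsto\max\Big\{|h(v)-v|,\ \max_{0\le u\le v}\big(u-f(u,v)\big)\Big\}$$
is continuous and positive on $[0,1]$. It is therefore at least $4\delta$ for some $\delta>0$. Choose $0<\eta<\delta$ with $\eta\log(e/\eta)+\eta<8\delta^2$.

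Fix $y$ of size $k=vn$. Apply Lemma 2 with $D_a(x)$ meaning $a\in\mathcal O^{(n)}_l(x,y)$. We use only that $\phi_t=f(t/n,v)+o(1)$ uniformly. Independently of the $\tau_a$, the set $y$ is a model with probability $(1-\phi_k)^{n-k}$. If also $|y\setminus\Gamma(y)|\le\eta n$, then
$$k-\eta n\le N_k\le k\qquad\text{and}\qquad N_t>t\ \text{ for all }t<k-\eta n.\tag{1}$$

Define $N'_t$ like $N_t$, but from $n$ independent copies of $\tau_a$. Given that the final value is $j$, the processes $N$ and $N'$ have the same law. Moreover,
$$\binom nk(1-\phi_k)^{n-k}\Pr(N_k=j)=\binom{n-j}{k-j}\Pr(N'_k=j).$$
Hence the expected number of models of size $k$ with $|y\setminus\Gamma(y)|\le\eta n$ is at most $(e/\eta)^{\eta n}$ times the probability that $N'$ satisfies (1).

If $|h(v)-v|\ge4\delta$, then (1) requires $N'_k$ to deviate from its mean by at least $2\delta n$. Otherwise $u-f(u,v)\ge4\delta$ for some $u\le v$. In that case $t=\lfloor(u-\delta)n\rfloor$ is less than $k-\eta n$, and (1) requires the same deviation of $N'_t$. By Hoeffding's inequality, either event has probability at most $2e^{-8\delta^2n}$. Sum over $k$ and apply Lemma 1(2). ∎

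### A.3 Planted Models

Fix a regular fixpoint $p$. We consider a set $A$ of $n$ atoms and a further set $S$ of $s$ atoms, where $s$ is fixed. The atoms of $A$ draw definitions with arguments in $A\cup S$. Let $\varepsilon=K/n$, in one of two regimes:

- *noiseless:* $K=s=0$;
- *noisy:* $K\to\infty$ and $K=O(\log n)$.

For $y\subseteq A$, evaluate the definitions in $y\cup S$, and overwrite each value by $\mathsf T$ independently with probability $\varepsilon$. Let $w(y)$ be the probability, over this noise only, that the true atoms of $A$ are then exactly those of $y$. If $w(y)>0$, then $y\cup S$ is a model, however the atoms of $S$ are defined. Put
$$W=\{y\subseteq A: \big||y|-pn\big|\le n^{2/3}\},\qquad Z=\sum_{y\in W}w(y).$$
The *planted law* $\Pr_y$ of the definitions has density $w(y)/\mathbb E w(y)$. Under it the definitions remain independent.

The *dependency graph* has an edge from $a$ to each of its arguments, with multiplicity. Let $G_\ell$ be the event that $A$ contains no directed cycle of length at most $\ell$.

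**Lemma 3.** *In both regimes, $\mathbb EZ\to1/|1-\sigma|$ and $\mathbb EZ^2=O(1)$. In the noisy regime, $\Pr(G_\ell)$, $\mathbb E[Z\mid G_\ell]$ and $\mathbb E[Z^2\mid G_\ell]$ have finite positive limits for each fixed $\ell$, and*
$$\frac{\mathbb E[Z\mid G_\ell]^2}{\mathbb E[Z^2\mid G_\ell]}\longrightarrow\exp\Big(-\sum_{j>\ell}\frac{\mu^j}{j}\Big),$$
*where $\mu\in[0,1)$ depends only on the ensemble and $p$.*

*Proof.* **Step 1: profiles.** Let $\nu\in\{1,2\}$. A tuple $(y_1,\dots,y_\nu)$ divides $A$ by membership into classes indexed by $i\in\{0,1\}^\nu$. Its *profile* $q$ is the vector of class sizes divided by $n$.

Let $\Psi(q)$ be the law of the $\nu$ values of a random schema whose arguments have independent classes of law $q$. Let $\Psi^n(q)$ be the corresponding law when arguments are drawn from $A\cup S$ and the $\nu$ values receive independent noise. Both maps are smooth, and $\Psi^n-\Psi$ and its first two derivatives are $O(\varepsilon)$.

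By independence, $\mathbb E\prod_jw(y_j)=\prod_i\Psi_i^n(q)^{nq_i}$. The tuples with profile $q$ therefore contribute to $\mathbb EZ^\nu$ the quantity
$$a(q)=\Pr\big(\mathrm{Multinomial}(n,\Psi^n(q))=nq\big).$$

Put $H(q,q')=\sum_i(\sqrt{q_i}-\sqrt{q'_i})^2$. This is within a factor two of $\sum_i(q_i-q_i')^2/(q_i+q_i')$. A Poisson variable of mean $b$ equals $k$ with probability at most $(k+1)^{-1/2}e^{-(\sqrt k-\sqrt b)^2}$. Writing the multinomial as independent Poisson variables conditioned on their sum gives
$$a(q)\le C\sqrt n\,\prod_i(nq_i+1)^{-1/2}\,e^{-nH(q,\Psi^n(q))}.\tag{2}$$
By compactness, up to an exponentially small error we need only consider small fixed neighbourhoods of the fixpoints of $\Psi$ whose marginals equal $p$.

**Step 2: the fixpoints.** For $\nu=1$ there is one such fixpoint, $q^*$, with derivative $\sigma$.

For $\nu=2$, write the profiles with marginals $p$ as $q_{11}=p^2+\rho p(1-p)$, where $\rho\in[-1,1]$ is the correlation. Expand each schema, as a $\{0,1\}$-valued function, in the orthonormal $p$-biased Fourier basis (O'Donnell 2014, Chapter 8). This gives
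$$\Psi_{11}(q)=\mathbb E\sum_I\hat g(I)^2\rho^{|I|}.$$
Since $\mathbb E\hat g(\emptyset)=p$, the induced map $\Phi$ on correlations is a power series with non-negative coefficients. It satisfies $\Phi(1)=1$ and $\Phi'(1)=\lambda\ne1$.

Consequently $\Phi(\rho)>\rho$ for $-1<\rho<0$. The value $\rho=-1$ requires $p=1/2$ and complementary inputs, and is not a fixpoint by regularity. By convexity on $[0,1]$, the only fixpoint is $1$ if $\lambda<1$. If $\lambda>1$, there is exactly one more, in $[0,1)$.

Let $\rho^*$ be the least fixpoint and $q^*$ its profile. In both cases $\mu:=\Phi'(\rho^*)$ lies in $[0,1)$. We call the fixpoint with $\rho=1$ *diagonal*.

In the coordinates given by the two marginals and $q_{11}$, the derivative of $\Psi$ at a fixpoint is triangular, with eigenvalues $\sigma,\sigma,\Phi'(\rho)$. None of them equals $1$. For either value of $\nu$, let $J$ be the derivative at $q^*$, acting on vectors with sum zero.

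**Step 3: local estimates.** If all coordinates of $q^*$ are positive, the inverse function theorem gives a fixpoint $q^n$ of $\Psi^n$ such that, for $q$ near $q^*$,
$$q^n=q^*+O(\varepsilon),\qquad \min_i nq_i^n\to\infty,\qquad H(q,\Psi^n(q))\ge cH(q,q^n).\tag{3}$$

Near the diagonal fixpoint, use the coordinates $q_{11}$ and $q_D=(q_{10},q_{01})$, and let $|\cdot|$ be the $\ell_1$-norm. We have $\Psi_D=0$ when $q_D=0$. To first order, the two values differ when exactly one argument differs and that argument is pivotal. So at the diagonal fixpoint, $\partial\Psi_D/\partial q_D$ is a non-negative matrix with column sums $\lambda$. For any fixed $\gamma>0$ and a small enough neighbourhood,
$$\max(\lambda-\gamma,0)|q_D|+c\varepsilon\le|\Psi^n_D(q)|\le(\lambda+\gamma)|q_D|+2\varepsilon.\tag{4}$$
Take $\gamma<|\lambda-1|$. There are two cases.

*Case 1: $\lambda>1$, or the regime is noiseless.* Then (4) gives $H(q,\Psi^n(q))\ge c(|q_D|+\varepsilon)$. Since $1$ is not an eigenvalue of the derivative, also $H(q,\Psi^n(q))\ge c(q_{11}-p)^2-C\varepsilon^2$. By (2),
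$$a(q)\le Cn^{-1/2}\exp\big(-c\,[\,n(q_{11}-p)^2+n|q_D|+K\,]\big).$$
The whole neighbourhood thus contributes $O(e^{-cK})$.

*Case 2: $\lambda<1$ and the regime is noisy.* Now $q^*$ is diagonal, and we show that (3) still holds. Let $p_n=p+O(\varepsilon)$ be the fixed marginal obtained for $\nu=1$. The map $\Psi^n$ preserves the segment of profiles with both marginals $p_n$. By (4) and the intermediate value theorem, it has a fixpoint $q^n$ there with $c\varepsilon\le q^n_{10}=q^n_{01}\le C\varepsilon$.

Put $\delta_0=|q-q^n|$ and $\delta_1=|q_D-q_D^n|$. Invertibility of $I-J$ gives $H(q,\Psi^n(q))\ge c\delta_0^2$. On the line $q_D=q_D^n$ we have $\partial\Psi^n_D/\partial q_{11}=O(\varepsilon)$. Changing first $q_{11}$ and then $q_D$ yields
$$|\Psi_D^n(q)-q_D^n|\le(\lambda+\gamma)\delta_1+C\varepsilon\delta_0.\tag{5}$$
Thus $|q_D-\Psi_D^n(q)|\ge c\delta_1-C\varepsilon\delta_0$, while $|q_D|+|\Psi_D^n(q)|\le C(\delta_1+\varepsilon)$. It follows that
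$$H(q,\Psi^n(q))\ge c\,\frac{\delta_1^2}{\delta_1+\varepsilon}-C\varepsilon\delta_0^2 .$$
The two lower bounds together give (3), because $H(q,q^n)\le C\big(\delta_0^2+\delta_1^2/(\delta_1+\varepsilon)\big)$.

**Step 4: the main contribution.** Assume (3). On vectors with sum zero, use the Euclidean norm $\|\xi\|^2=n\sum_i\xi_i^2/q_i^n$. Let $J_n\to J$ be the derivative of $\Psi^n$ at $q^n$.

The maps $I-J_n$ are uniformly bounded in this norm. This is clear if $q^*$ is positive, and follows from (5) otherwise. Their inverses are uniformly bounded too, as one sees by letting $q\to q^n$ in (3).

Fix $R$ and let $\xi=q-q^n$ satisfy $\|\xi\|\le R$. Such profiles belong to tuples from $W$. Taylor's theorem gives $q-\Psi^n(q)=(I-J_n)\xi+O(1/n)$, and the error has norm $o(1)$. In particular $q_i\sim q_i^n\sim\Psi_i^n(q)$. With $b=2^\nu-1$, Stirling's formula gives, uniformly,
$$a(q)=(1+o(1))\,V_n\,(2\pi)^{-b/2}e^{-\|(I-J_n)\xi\|^2/2},\qquad V_n=n^{-b/2}\prod_i(q_i^n)^{-1/2}.$$
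Here $V_n$ is the volume of a cell of the grid of profiles, and the diameter of a cell tends to zero. So the sum over $\|\xi\|\le R$ is a Riemann sum for a Gaussian integral. It tends to $1/|\det(I-J)|$ when first $n$ and then $R$ tend to infinity.

For the rest of the neighbourhood, use (2) and (3). The factor of the all-false class cancels $\sqrt n$, and the other class sizes determine the profile. The sums $\sum_k(k+1)^{-1/2}e^{-c(\sqrt k-t)^2}$ are bounded uniformly in $t$. Also, $\|\xi\|>R$ implies $nH(q,q^n)\ge cR^2$ for large $n$. Using half of the exponent for each of these two facts bounds the remainder by $Ce^{-cR^2}$.

Together with Case 1, this proves the first assertion of the lemma.

**Step 5: short cycles.** Consider the noisy regime, and a tuple whose profile has $\|q-q^n\|\le R$. Tilt the law of the definitions by $\prod_jw(y_j)$. The definitions are independent, and that of an atom of class $i$ is conditioned on having noisy values $i$. Given their classes, the arguments lying in $A$ are independent and uniform in those classes.

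All moments of the arity stay bounded. This is clear when $\Psi^n_i(q)\ge c$. For the two small classes of Case 2, the conditioning event has probability at least $c\varepsilon$, and probability at most $C(d+1)\varepsilon$ given arity $d$.

Let $M_{ij}$ be the expected number of arguments in class $j$ of an atom in class $i$. Then
$$M_{ij}=(1+o(1))\,L^n_{ij}\,q_j/\Psi_i^n(q).$$
Here $L^n_{ij}$ is the expectation, before tilting, of the sum over argument positions of the probability of noisy values $i$ given class $j$ at that position. The matrices $L^n$ converge to a matrix whose columns sum to $\bar d=\mathbb Ed$ and which acts as $J$ on vectors with sum zero. Since $\Psi_i^n(q)\sim q_i$,
$$\operatorname{tr}M^j\to\bar d^{\,j}+\operatorname{tr}J^j .$$

All class sizes tend to infinity, so the expected number of cycles of length $j$ is $\operatorname{tr}M^j/j+o(1)$. In a joint factorial moment of cycle counts, vertex-disjoint cycles contribute the product of these means, up to $o(1)$.

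Any other union of distinct cycles has all in-degrees at least one and some in-degree at least two. Write $k_v$ for the size of the class of a vertex $v$. The expected number of copies of such a union is $O\big(\prod_vk_v^{1-\mathrm{indeg}(v)}\big)=o(1)$.

The joint factorial moments therefore converge to those of independent Poisson variables, which implies convergence in distribution (Janson et al. 2000, Chapter 6). Uniformly over the tuples considered, the tilted probability of $G_\ell$ tends to
$$\exp\Big(-\sum_{j\le\ell}(\bar d^{\,j}+\operatorname{tr}J^j)/j\Big).$$
The same argument without tilting gives $\Pr(G_\ell)\to\exp(-\sum_{j\le\ell}\bar d^{\,j}/j)$. By Steps 3 and 4,
$$\mathbb E[Z^\nu\mid G_\ell]\to\frac{\exp\big(-\sum_{j\le\ell}\operatorname{tr}J^j/j\big)}{|\det(I-J)|}.$$
The eigenvalues are $\sigma$ for $\nu=1$ and $\sigma,\sigma,\mu$ for $\nu=2$. The required ratio thus tends to $(1-\mu)\exp(\sum_{j\le\ell}\mu^j/j)$, as claimed. ∎

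We now transfer conclusions from the planted law to the original one. Let $\mathcal O$ be any ndao constructed from the definitions in a way that respects renaming of atoms. In the noisy regime, call the definitions of $A$ *good* if $\mathrm{gap}(\mathcal O)\le K^2$ for every choice of definitions of $S$.

**Lemma 4.** *Let $p$ be regular.*

1. *Suppose that $\min_{y\in W}\Pr_y(\text{good})\to1$ for every $s$ and $K$ in the noisy regime. Then, for the random definitions of Definition 1, $\mathrm{gap}(\mathcal O)$ is bounded in probability.*
2. *Suppose that $\min_{y\in W}\Pr_y(\mathrm{gap}(\mathcal O)=0)\ge c$ in the noiseless regime. Then $\liminf_n\Pr(\mathrm{gap}(\mathcal O)=0)>0$.*

*Proof.* By Cauchy–Schwarz, $\Pr(B)\ge\mathbb E[Z\mathbf 1_B]^2/\mathbb EZ^2$ for every event $B$. Also $\mathbb E[Z\mathbf 1_B]=\sum_{y\in W}\mathbb Ew(y)\Pr_y(B)$. With Lemma 3, this proves (2).

For (1), we have $\mathbb E[Z\mathbf 1_{\text{not good}}]=o(1)$. The same inequality, conditioned on $G_\ell$, gives
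$$\limsup_n\Pr(\text{not good}\mid G_\ell)\le\delta_\ell:=1-\exp\Big(-\sum_{j>\ell}\mu^j/j\Big).\tag{6}$$

Now draw definitions for $N$ atoms as in Definition 1. Call a cycle *short* if its length is at most $\ell$, and let $S^*$ be the set of atoms on short cycles. Then $\mathbb E|S^*|\le\sum_{j\le\ell}\bar d^{\,j}$.

Fix $s_0$, and let $|S|\le s_0$. Let $C_S$ be the event that every atom of $S$ lies on a short cycle inside $S$. Let $G^S$ be the event that the complement of $S$ contains no short cycle. The event $C_S$ depends only on the definitions of $S$, whereas $G^S$ and goodness depend only on the other definitions. If $S^*=S$, then both $C_S$ and $G^S$ hold.

If both hold but $S^*\ne S$, then some short cycle leaves $S$ and returns. Given the definitions of $S$, of total arity $d_S$, this has probability $O(d_S/N)$. On $C_S$ each atom of $S$ has an argument in $S$, so $\mathbb E[d_S\mathbf 1_{C_S}]=O(N^{-|S|})$. Summing gives
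$$\sum_{|S|\le s_0}\Pr(C_S)\Pr(G^S)\le1+O(1/N).$$
Together with (6), this yields
$$\begin{aligned}\Pr(\mathrm{gap}(\mathcal O)>K^2)&\le\Pr(|S^*|>s_0)+\sum_{|S|\le s_0}\Pr(C_S)\Pr(G^S)\Pr(\text{not good}\mid G^S)\\&\le \frac1{s_0}\sum_{j\le\ell}\bar d^{\,j}+\delta_\ell+o(1).\end{aligned}$$
Let $N$, then $s_0$, then $\ell$ tend to infinity. We obtain $\Pr(\mathrm{gap}(\mathcal O)>K^2)\to0$. Since $K$ may diverge arbitrarily slowly, the gap is bounded in probability. ∎

### A.4 Proof of Theorem 1(1)

We verify the hypotheses of Lemma 4. The function
$$\theta(v)=\sup_{0\le u<v}\frac{h(v)-f(u,v)}{v-u}$$
is continuous for $v>0$, because the quotient is an average of $\partial_uf$. Strict stability says that $\theta(p)<1$. Fix $\theta_0\in(\theta(p),1)$.

Let $y\in W$, $k=|y|$, $N=n+s$ and $v=(k+s)/N$. Under $\Pr_y$, apply Lemma 2 with $D_a(x)$ meaning $a\in\mathcal O_l(x,y\cup S)$, for $a\in y$ and $x\subseteq y$. The resulting least fixpoint is contained in $\Gamma(y\cup S)$, however $S$ is defined. Since $D_a(x)$ implies that the definition of $a$ is true in $y\cup S$,
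$$\phi_t=\frac{f(t/N,v)}{h(v)+\varepsilon(1-h(v))}.$$
As $v\to p$ and $k/(Nh(v))\to1$, we have, uniformly for $0\le m\le k$,
$$k(1-\phi_{k-m})\le\theta_0(m+s)+2K.\tag{7}$$
If exactly $m$ atoms of $y$ lie outside the least fixpoint, then $m$ of the $\tau_a$ exceed $k-m$. The number of such $\tau_a$ is binomial, with mean bounded by (7).

*Noisy regime.* For $m\ge K^2/2$, this mean is at most $(1+\theta_0)m/2$. By Chernoff's bound the event has probability at most $e^{-cm}$. Summing over $m$, with probability $1-o(1)$ at most $s+K^2/2\le K^2$ atoms of the model $y\cup S$ lie outside $\Gamma(y\cup S)$. By Lemma 1, the definitions are then good.

*Noiseless regime.* By (7), there is a coupling with independent uniform variables $U_a$ on $[0,1]$ such that $\tau_a>k-m$ implies $U_a\le\theta_0m/k$. Let $\hat F$ be their empirical distribution function. If $\Gamma(y)\ne y$, then $\sup_{t>0}\hat F(t)/t\ge1/\theta_0$.

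This event has probability at most $\theta_0$ (Daniels 1945); the bound is Doob's inequality for the reverse martingale $\hat F(t)/t$. Hence $\Pr_y(\mathrm{gap}(\mathcal O)=0)\ge1-\theta_0$. ∎

### A.5 Proof of Theorem 2

The rules for an atom, evaluated by Kleene's truth tables, form a random schema, and $\mathcal O^{(n)}=\mathcal{IC}_{\mathcal P}$. A literal is $\mathsf T$ with probability $(u+1-v)/2$. Hence
$$f(u,v)=1-e^{-\beta(u+1-v)^r}.$$
The only fixpoint is $p=1-e^{-\beta}$, and $\sigma=0$.

A position is pivotal if it belongs to the only true body, or if no body is true and it carries the only false literal of its body. Each case contributes $r\beta e^{-\beta}$, so $\lambda=2r\beta e^{-\beta}$. The constant schema $\mathsf F$ has positive probability. Thus $p$ is regular whenever $r\beta e^{-\beta}\ne1/2$.

With $t=u+1-p$,
$$\frac{p-f(u,p)}{p-u}=Q(\beta,t):=\frac{e^{-\beta t^r}-e^{-\beta}}{1-t}.$$
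This extends smoothly by $Q(\beta,1)=r\beta e^{-\beta}$. For $t<e^{-\beta}$ we always have $Q<1$. So $p$ is strictly stable if $\Theta(\beta)<1$ and strictly unfounded if $\Theta(\beta)>1$.

*The threshold is unique.* The function $\Theta$ is continuous, and $\Theta(\beta)\le r\beta$. Taking $t=2e^{-\beta}$ shows that $\Theta(\beta)>1$ for large $\beta$. Suppose $\Theta(\beta)=1$, and let $t$ be any maximiser of $Q(\beta,\cdot)$ on $[0,1]$. Then $t>0$. We claim that $\partial_\beta Q(\beta,t)>0$.

The function $\chi(b)=e^{-\beta b^r}-e^{-\beta}-1+b$ is non-positive on $[0,1]$, and $\chi(t)=\chi'(t)=0$. Hence $\chi''(t)\le0$. With $\zeta=\beta t^r$, these conditions give
$$t=r\zeta e^{-\zeta},\qquad e^{-\beta}=e^{-\zeta}(1+r\zeta-e^\zeta),\qquad\zeta\le1-1/r.$$
If $t=1$, then $\beta=\zeta<1$ and $\partial_\beta Q=r(1-\beta)e^{-\beta}>0$. If $t<1$, then $\partial_\beta Q$ has the sign of
$$\beta e^{-\beta}-\zeta e^{-\zeta}=e^{-\zeta}\big[\beta(1+r\zeta-e^\zeta)-\zeta\big].$$
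This is positive in each of the following cases, which are exhaustive.

- If $\beta\le1$, use $\zeta<\beta$.
- If $r\ge3$ and $\beta>1$, use $1+r\zeta-e^\zeta\ge(r+1-e)\zeta>\zeta$.
- If $r=2$ and $1<\beta\le3/2$, use $\zeta\le1/2$ and $\tfrac32e^{-3/2}>\tfrac12e^{-1/2}$.
- If $r=2$ and $\beta>3/2$, use $1+2\zeta-e^\zeta\ge0.7\zeta$ for $\zeta\le1/2$.

This proves the claim. By compactness, $\Theta<1$ just to the left of every solution of $\Theta=1$, and $\Theta>1$ just to the right. Hence there is exactly one solution.

For $r\ge3$ we have $(r-1)e^{-(1-1/r)}>1$, so the smaller root of $r\beta e^{-\beta}=1$ is below $1-1/r$. At this root $e^{-\beta t^r}$ is concave on $[0,1]$, and therefore $\Theta(\beta)=Q(\beta,1)=1$.

*The two phases.* Item 1 follows from Theorem 1(1) and Lemma 1(2).

For item 2, by Lemma 1(3) it suffices to treat $\mathcal{IC}^{\sf DMT}_{\mathcal P}$. Suppose that no atom is repeated among the bodies of the rules for $a$. If none of these bodies is $\mathsf T$ in $(x,y)$, then one $z$ between $x$ and $y$ falsifies them all. So the DMT and standard lower bounds agree on $a$ at every pair, except with probability $O(1/n)$.

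The DMT predicates of the atoms are also independent, identically distributed, monotone and permutation invariant. The proof in Section A.2 therefore applies to them. ∎

### A.6 Proof of Theorem 3

The fixpoint $p=1-e^{-\beta}$ is regular, so it suffices to verify the hypothesis of Lemma 4(1).

Let $T(z)$ be the set of heads of rules whose body is true in $z$. If $(x,y\cup S)$ is an HT-pair of $\mathcal{IC}^{\mathcal U}_{\mathcal P}$, then $T(z)\subseteq x\subseteq z\subseteq y\cup S$ for some $z$. Its gap has at most $s+|y\setminus T(z)|$ elements. Call $z\subseteq y\cup S$ *closed* if $T(z)\cap A\subseteq z$. By Lemma 1(1), it suffices to show that, with $\Pr_y$-probability $1-o(1)$, every closed $z$ has $|y\setminus T(z)|\le K^2/2$.

Put $k=|y|$ and $N=n+s$. Let $z$ omit $m$ atoms of $y\cup S$, and put $u=m/N$ and $\gamma=\beta(1-(1-u)^r)$. Before planting, the numbers of bodies for an atom that are true only in $y\cup S$, only in $z$, or in both are independent Poisson variables with means $\gamma$, $\gamma$ and $\beta-\gamma$. Hence, under $\Pr_y$ and independently:

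- an atom of $A\setminus y$ is outside $T(z)$ with probability $e^{-\gamma}$;
- an atom of $y$ is outside $T(z)$ with probability at most $b=\big(e^{-\beta}(1-e^{-\gamma})+\varepsilon\big)/p$.

Define
$$\kappa(u)=e^{-\beta}(1-e^{-\gamma})/u,\qquad\bar\kappa(u)=e^{-\beta}\gamma/u.$$
Both extend to positive continuous functions on $[0,1]$, with the common value $r\beta e^{-\beta}\ne1$ at $0$. For $u>0$ we have $\kappa<\bar\kappa$. Since $1+\log t\le t$, with equality only at $t=1$, compactness gives
$$1+\log\kappa-\bar\kappa\le-c\qquad\text{on }[0,1].\tag{8}$$

Uniformly in $m$ and $y\in W$,
$$kb=(1+o(1))(m\kappa+K),\qquad(n-k)\gamma=(1+o(1))m\bar\kappa .$$
Let $0<\eta\le1$, and let $X_m$ be the sum of $e^{\eta|y\setminus T(z)|}$ over the closed $z$ that omit $m$ atoms. Distinguishing the number $j$ of omitted atoms in $S$ gives
$$\mathbb E_yX_m\le\sum_{j\le\min(s,m)}\binom sj\binom k{m-j}(be^\eta)^{m-j}\big(1+(e^\eta-1)b\big)^k e^{-(n-k)\gamma}.$$
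For $m\ge1$, since $kb\ge cm$,
$$\binom k{m-j}b^{m-j}\le\Big(\frac m{kb}\Big)^j\frac{(kb)^m}{m!}\le C\exp\big(m(1+\log\kappa+o(1))+K/\kappa\big).$$
It follows that
$$\mathbb E_yX_m\le C\exp\big(m(1+\log\kappa-\bar\kappa+C\eta+o(1))+CK\big),$$
and this also holds for $m=0$. By (8), for a small fixed $\eta$ we get $\sum_m\mathbb E_yX_m\le e^{CK}$. By Markov's inequality, the probability that some closed $z$ has $|y\setminus T(z)|>K^2/2$ is at most $e^{CK-\eta K^2/2}=o(1)$. ∎

### A.7 Proof of Theorem 4

Obtain a normal program $\mathcal P'$ by replacing each rule $a_1\vee\dots\vee a_j\leftarrow\phi$ with the single rule
$$a_1\leftarrow\phi\wedge\neg a_2\wedge\dots\wedge\neg a_j .$$
The two programs have the same models.

Let $(x,y)$ be an HT-pair of one of the three ndaos $\mathcal O$. If $\phi$ is $\mathsf T$ in $(x,y)$, then it is true in every $z$ between $x$ and $y$, so $x$ meets the head. If the shifted body is $\mathsf T$, then moreover $a_2,\dots,a_j\notin y$, so $a_1\in x$. Hence $(x,y)$ is an HT-pair of $\mathcal{IC}_{\mathcal P'}$. Lemma 1(3) gives $\mathrm{gap}(\mathcal O)\le\mathrm{gap}(\mathcal{IC}_{\mathcal P'})$.

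By Poisson splitting, the definitions in $\mathcal P'$ are drawn independently from an ensemble with
$$f(u,v)=1-\exp\big(-\alpha\,[R_0(v)+R_1(v)u]\big),$$
where $R_0$ and $R_1$ are polynomials in $1-v$ with non-negative coefficients. If $R_0=0$, then every rule has a positive body atom and $\emptyset$ is an answer set of $\mathcal P'$.

Otherwise $h(0)>0$ and $h(1)<1$, so there is a fixpoint $p\in(0,1)$. The function $f(\cdot,p)$ is concave and $f(0,p)>0$. Hence $p$ is strictly stable.

It remains to check regularity. The constant schema $\mathsf F$ has positive probability. Put $R(v)=R_0(v)+R_1(v)v$, which is positive on $[0,1)$. Then
$$\alpha=\frac{-\log(1-p)}{R(p)},\qquad\sigma=\alpha(1-p)R'(p),\qquad\lambda=\alpha(1-p)R_2(p),$$
for a polynomial $R_2$ depending only on the shapes and weights. The last formula holds because a position is pivotal exactly when it is pivotal for its own body and no other body is true.

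As functions of $p$, both $\sigma$ and $\lambda$ are thus $\log(1-p)$ times a rational function. They are analytic on $(0,1)$, tend to $0$ as $p\to0$, and tend to $0$ or $\pm\infty$ as $p\to1$. Each therefore equals $1$ at only finitely many $p$, and these values determine finitely many densities. At every other density, Theorem 1(1) applies to $\mathcal{IC}_{\mathcal P'}$. ∎
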